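\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{Consistency of M estimates for separable nonlinear regression:
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear regression model is separable if it has the form
$y_i=\bb'\bh(\bx_i,\ba)+e_i$, with $\ba\in A$ and $\bb\in B$. Fasano and
Maronna (2012) state that M estimates for such models are strongly consistent,
under assumptions that require neither $A$ nor $B$ to be compact. We show by two
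examples that the statement is false for general noncompact $A$. We then give a
short proof of a corrected theorem, which contains the original one when $A$ is
compact. For noncompact $A$ it assumes that two of the hypotheses extend to a
metric compactification of $A$, the kind of extension that the original proof
takes for granted. Three of the seven original assumptions are dropped, bounded
and unbounded losses are treated together, and the only limit theorems used are
the law of large numbers and monotone convergence. The same method proves the
original statement, with no added assumption, for the Michaelis--Menten,
logistic growth and exponential decay models.

Key words and phrases: Separable regression, M estimates, strong consistency,
compactification, counterexample.
\end{abstract}

\section{Introduction}

Let $(\bx_i,y_i)$, $i\geq1$, be independent copies of a pair $(\bx,y)$ with
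\[
y=g(\bx,\bt_0)+e,
\]
where the error $e$ is independent of the predictor $\bx\in R^q$. The model is
\emph{separable} if the parameter splits as $\bt=(\ba,\bb)\in\Theta=A\times B$,
with $A\subset R^{p_1}$ and $B\subset R^{p_2}$, and
\begin{equation}
g(\bx,\bt)=\bb'\bh(\bx,\ba) \label{model}
\end{equation}
for a known $R^{p_2}$-valued function $\bh$, measurable in $\bx$. We write
$p=p_1+p_2$, $\bt_0=(\ba_0,\bb_0)$ and $g_0=g(\cdot,\bt_0)$. Three standard cases,
all with $x\geq0$ and $B=[0,\infty)^{p_2}$, are the Michaelis--Menten model
\begin{equation}
g(x,\bt)=\frac{\beta x}{x+\alpha},\qquad\alpha>0, \label{mm}
\end{equation}
the logistic growth model
\begin{equation}
g(x,\bt)=\frac{\beta}{\alpha_1+(1-\alpha_1)e^{-\alpha_2x}},\qquad
\alpha_1,\alpha_2>0, \label{logistic}
\end{equation}
and the exponential decay model
\begin{equation}
g(x,\bt)=\sum_{j=1}^{p_1}\beta_je^{\alpha_jx}+\beta_{p_1+1},\qquad
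\alpha_1<\dots<\alpha_{p_1}<0. \label{decay}
\end{equation}
The exponents in (\ref{decay}) are ordered because the parameter could not
otherwise be identified.

Given a loss function $\rho$, an M estimate
$\widehat{\bt}_n=(\widehat{\ba}_n,\widehat{\bb}_n)$ is a minimizer over $\Theta$ of
\[
\lambda_n(\bt)=\frac1n\sum_{i=1}^n\rho\left(y_i-g(\bx_i,\bt)\right).
\]
The choice $\rho(u)=u^2$ gives the least squares estimate (LSE).

Jennrich (1969) proved the LSE consistent for compact $\Theta$. Richardson and
Bhattacharyya (1986) allowed noncompact $\Theta$ for bounded $g$, by means of the
Stone--\v{C}ech compactification. Neither result covers
(\ref{mm})--(\ref{decay}), where $g$ is unbounded in $\bb$.

Fasano and Maronna (2012), henceforth FM, state that M estimates in model
(\ref{model}) are strongly consistent under assumptions (A)--(G) below. Their
argument has three parts. A covering argument, with separate cases for bounded
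and unbounded $\rho$, bounds $\widehat{\bb}_n$ when $A$ is compact. A general $A$
is then replaced by its Stone--\v{C}ech compactification. Finally, a consistency
theorem of Huber (1967) is applied.

The second part is not valid, and \emph{the theorem as printed is false}:
Section 2 gives two models that satisfy (A)--(G) and in which the LSE is
inconsistent. So the printed statement cannot be proved in its entirety, and we
prove the following in its place. Theorem \ref{main} gives FM's conclusion for
every compact $A$, and for every $A$ with a metric compactification on which
their conditions (D) and (E) persist. For arbitrary $A$ it gives a necessary and
sufficient condition for consistency. Theorem \ref{three} gives FM's conclusion
for models (\ref{mm})--(\ref{decay}).

The proof of Theorem \ref{main} needs no preliminary bound on $\widehat{\bb}_n$,
no distinction between losses and no outside consistency theorem. We allow $\bb$
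to be infinite, and a single inequality then identifies all cluster points of
the estimate, finite or not.

The devices we use are known. Taking local infima of the loss is due to Wald
(1949); for its use on compactified spaces see Kiefer and Wolfowitz (1956) and
van der Vaart (1998, Section 5.2.1). Our Lemma is essentially the lower half of
the epigraphical law of large numbers (Artstein and Wets, 1995; Hess, 1996).
Adding one point at infinity in each direction gives the cosmic closure of
Rockafellar and Wets (1998), which Reverbel and Segers (2026) combine with Wald's
method in a Fr\'echet regression model. The lower bound $S(1-\delta)$ for the
risk at infinity is taken from FM, who base their argument on Bianco and Yohai
(1996).

\section{The assumptions}

Throughout, $\rho(u)$ is continuous and nondecreasing in $|u|$, with $\rho(0)=0$.
This includes every loss allowed by FM. Put $S=\sup\rho\leq\infty$,
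$\rho(\pm\infty)=S$ and $\lambda_0=\E\rho(e)$. With the original lettering, FM
assume the following.

\begin{description}
\item[A] $B$ is closed, and $tB\subset B$ for every $t>0$.

\item[B] For each $\bb\in B$, $\E\rho(y-\bb'\bh(\bx,\ba))$ is bounded in
$\ba\in A$.

\item[C] $\E\rho(e-t)>\lambda_0$ for every real $t\neq0$.

\item[D] Almost surely $\bh(\bx,\cdot)$ is continuous on $A$. For each
$\ba\neq\ba_0$ in $A$,
\[
\sup_{\bb\in B}\Prob\{\bb'\bh(\bx,\ba)=g_0(\bx)\}<1.
\]

\item[E] The number
$\delta=\sup_{\bb\neq\mathbf{0},\,\ba\in A}\Prob\{\bb'\bh(\bx,\ba)=0\}$ satisfies
$\delta<1-\lambda_0/S$.

\item[F] With $U$ ranging over the open neighborhoods of $\ba_0$,
\[
\sup_{\bb}\inf_U\sup_{\ba\notin U}\Prob\{\bb'\bh(\bx,\ba)=g_0(\bx)\}<1.
\]

\item[G] Almost surely $\bh(\bx,\cdot)$ is bounded on $A$.
\end{description}

We shall not use (B), (F) or (G). The last two are replaced by:

\begin{description}
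\item[H] $A$ is a dense subspace of a compact metric space $\widetilde A$, and
$\bh$ extends to $\ba\in\widetilde A$ so that (D) and (E) hold with
$\widetilde A$ in place of $A$.
\end{description}

For compact $A$ this adds nothing, since one may take $\widetilde A=A$. For
noncompact $A$, FM's proof asserts that (D) and (E) carry over to the
compactification and that its points are limits of sequences in $A$. Condition
(H) makes the first assertion a hypothesis, and secures the second through the
metric.

The next two examples show that (A)--(G) do not suffice. In both,
$\rho(u)=u^2$, $e$ is standard normal, $B=[0,\infty)$, $\beta_0=1$, and $h$ is
continuous in $\alpha$ with $|h|\leq1$. Thus (A), (B), (C) and (G) hold, and (E)
means $\delta<1$.

\medskip

\textbf{Example 1.} Let $A=[0,2\pi)$, $\alpha_0=0$ and
$h(x,\alpha)=\cos(x-\alpha)$, with $x$ uniform on $[0,2\pi)$. This is linear
regression on $(\cos x,\sin x)$. Its coefficient vector
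$(\beta\cos\alpha,\beta\sin\alpha)$ ranges over $R^2$ and equals $(1,0)$ only at
$\bt_0$. A nontrivial combination of $\cos x$ and $\sin x$ vanishes with
probability zero, so all the probabilities in (D), (E) and (F) are zero. For
$n\geq2$, given the $x_i$, the LSE of the second coefficient is a nondegenerate
centered normal variable. Hence $\Prob(\widehat\alpha_n>\pi)=1/2$ for all
$n\geq2$, and the LSE is not even weakly consistent.

\medskip

In Example 1, (D) fails in the limit $\alpha\to2\pi$. In the next example the
functions $h(\cdot,\alpha)$ are orthonormal, so there is no such loss of
identifiability, but they are flexible enough to fit the noise.

\medskip

\textbf{Example 2.} Let $A=\{1,2,\dots\}$, $\alpha_0=1$ and
$h(x,\alpha)=(-1)^{\lfloor2^\alpha x\rfloor}$, with $x$ uniform on $[0,1)$. These
Rademacher functions are independent symmetric signs. So $\delta=0$ and the
probabilities in (D) and (F) are at most $1/2$. We have
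\[
\lambda_n(\alpha,\beta)\geq\frac1n\sum_{i=1}^n(|y_i|-\beta)^2,
\]
with equality if $h(x_i,\alpha)=\mathrm{sign}(y_i)$ for all $i\leq n$. Almost
surely such an $\alpha$ exists: the vectors $(h(x_i,\alpha))_{i\leq n}$,
$\alpha=1,2,\dots$, are independent and uniform on $\{-1,1\}^n$, so they take
every value. Therefore $\lambda_n$ attains its minimum, and every minimizer
satisfies
\[
\widehat\beta_n=\frac1n\sum_{i=1}^n|y_i|\longrightarrow\E|1+e|>1=\beta_0
\quad\text{a.s.}
\]

\medskip

We record two consequences of the assumptions. First, (C) implies that
$\lambda_0<\infty$ and that, for measurable $f$ with values in $[-\infty,\infty]$,
\begin{equation}
\E\rho(y-f(\bx))\leq\lambda_0\ \Longrightarrow\ f(\bx)=g_0(\bx)\ \text{a.s.}
\label{fisher}
\end{equation}
Indeed, $m(t)=\E\rho(e-t)$ exceeds $m(0)=\lambda_0$ for all $t\neq0$, including
$t=\pm\infty$, where it equals $S\geq m(1)$. By independence, the expectation in
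(\ref{fisher}) is $\E m(f(\bx)-g_0(\bx))$.

Second, (D) and (E) imply that for $(\ba,\bb)\in A\times B$
\begin{equation}
\bb'\bh(\bx,\ba)=g_0(\bx)\ \text{a.s.}\ \Longrightarrow\ (\ba,\bb)=\bt_0.
\label{ident}
\end{equation}
Here (D) gives $\ba=\ba_0$, and then (E), applied to $\bb-\bb_0$, gives
$\bb=\bb_0$. Under (H) the same holds on $\widetilde A\times B$. This is our only
use of (E) for a vector that may lie outside $B$. If the supremum in (E) is
restricted to $B$, the results stand once the identifiability condition
(\ref{ident}), which is needed in any case, is assumed directly.

\section{The results}

Since $\lambda_n(\widehat{\bt}_n)\leq\lambda_n(\bt_0)\to\lambda_0$ a.s., every M
estimate satisfies
\begin{equation}
\limsup_{n\to\infty}\lambda_n(\widehat{\bt}_n)\leq\lambda_0\quad\text{a.s.}
\label{near}
\end{equation}
We use nothing else about $\widehat{\bt}_n$. The results therefore also cover
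approximate minimizers when the minimum is not attained.

\begin{theorem}
\label{main}Let model (\ref{model}) satisfy (A), (C), (D) and (E).

(a) If $A$ is compact, or more generally if (H) holds, then
$\widehat{\bt}_n\to\bt_0$ a.s.

(b) For arbitrary $A$, $\widehat{\bt}_n\to\bt_0$ a.s.\ if and only if, almost
surely, the sequence $(\widehat{\ba}_n)$ lies in a compact subset of $A$ (which
may depend on the sample sequence).
\end{theorem}

Condition (H) can fail in familiar models. In (\ref{mm}), $h(x,\alpha)\to0$ as
$\alpha\to\infty$, so (E) extends to no compactification of $A$, and FM's
argument does not reach this model either. Their conclusion is nevertheless true
for all three of their examples. Like FM, we take $\bb_0$ to have positive
entries.

\begin{theorem}
\label{three}In models (\ref{mm}), (\ref{logistic}) and (\ref{decay}), let the
entries of $\bb_0$ be positive. If (C) and (\ref{ident}) hold, and in particular
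if (A)--(G) hold, then $\widehat{\bt}_n\to\bt_0$ a.s.
\end{theorem}

Both proofs rest on one inequality. Let $\varphi$ be any map from $\Theta$ to a
separable metric space $(K,d)$. For $\tau$ in the closure of $\varphi(\Theta)$
define the lower limit of the loss at $\tau$ by
\[
L_\tau(\bx,y)=\lim_{r\downarrow0}\ \inf\{\rho(y-g(\bx,\bt)):\
d(\varphi(\bt),\tau)<r\}.
\]

\begin{lemma}
Let $g(\bx,\cdot)$ be a.s.\ continuous on $\Theta$. Then, outside a single null
set of sample sequences, all cluster points of $\varphi(\widehat{\bt}_n)$ belong
to the nonrandom set $\{\tau:\E L_\tau\leq\lambda_0\}$.
\end{lemma}

\textbf{Proof of the Lemma: }For each $V$ in a countable base of $K$ let
\[
L_V(\bx,y)=\inf\{\rho(y-g(\bx,\bt)):\ \varphi(\bt)\in V\}\in[0,\infty].
\]
This is a random variable, because by continuity the infimum may a.s.\ be taken
over a fixed countable dense subset of $\varphi^{-1}(V)\subset R^p$. By the strong
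law for nonnegative variables, almost every sample sequence satisfies both
(\ref{near}) and $n^{-1}\sum_{i\leq n}L_V(\bx_i,y_i)\to\E L_V$ for all these $V$.

Fix such a sequence and a cluster point $\tau$. If $\tau\in V$, then for
infinitely many $n$ we have $\varphi(\widehat{\bt}_n)\in V$, and hence
\[
\frac1n\sum_{i=1}^nL_V(\bx_i,y_i)\leq\lambda_n(\widehat{\bt}_n).
\]
So $\E L_V\leq\lambda_0$. Along a decreasing sequence of basic sets $V\ni\tau$
with diameters tending to zero, $L_V\uparrow L_\tau$. Monotone convergence gives
$\E L_\tau\leq\lambda_0$. $\blacksquare$

\medskip

\textbf{Proof of Theorem \ref{main}: }In case (a) take $\widetilde A$ from (H),
and in case (b) put $\widetilde A=A$. Apply the Lemma with
\[
K=\widetilde A\times\{\bg\in B:\|\bg\|\leq1\},\qquad
\varphi(\ba,\bb)=\left(\ba,\frac{\bb}{1+\|\bb\|}\right).
\]
By (A), $\varphi$ maps into $K$ and the second factor of $K$ is compact. Fix a
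sample sequence outside the null set, and let $\tau=(\ba_*,\bg)$ be a cluster
point of $\varphi(\widehat{\bt}_n)$, so that $\E L_\tau\leq\lambda_0$.

Suppose $\|\bg\|=1$. As $\varphi(\ba,\bb)\to\tau$ we have $\|\bb\|\to\infty$ and,
for almost every $\bx$,
\[
\frac{\bb'\bh(\bx,\ba)}{1+\|\bb\|}\to\bg'\bh(\bx,\ba_*).
\]
Wherever this limit is nonzero, $|\bb'\bh(\bx,\ba)|\to\infty$ and so $L_\tau=S$.
Then (E) gives $\E L_\tau\geq S(1-\delta)>\lambda_0$, whether $S$ is finite or
not. This is a contradiction.

Hence $\|\bg\|<1$. Put $\bb_*=\bg/(1-\|\bg\|)\in B$. Now
$\varphi(\ba,\bb)\to\tau$ means $(\ba,\bb)\to(\ba_*,\bb_*)$, so
$L_\tau=\rho(y-\bb_*'\bh(\bx,\ba_*))$ a.s. By (\ref{fisher}) and (\ref{ident}),
$(\ba_*,\bb_*)=\bt_0$.

Thus $\varphi(\bt_0)$ is the only possible cluster point. If $(\widehat{\ba}_n)$
lies in a compact subset of $\widetilde A$, as it always does in case (a), then
$\varphi(\widehat{\bt}_n)$ lies in a compact subset of $K$. It therefore converges
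to $\varphi(\bt_0)$, that is, $\widehat{\bt}_n\to\bt_0$. The converse in (b) holds
because a convergent sequence together with its limit is compact. $\blacksquare$

\medskip

\textbf{Proof of Theorem \ref{three}: }We show first that the fitted curves
converge, and then that their parameters do.

\textbf{Step I: the curves.} We follow Helly's selection argument. In all three
models each $g(\cdot,\bt)$ is nonnegative and monotone on $[0,\infty)$. Let $Q$ be
the countable set consisting of the nonnegative rationals and the atoms of $x$.
Apply the Lemma with the compact metrizable space $K=[0,\infty]^Q$ and
$\varphi(\bt)=(g(s,\bt))_{s\in Q}$. Fix a sample sequence outside the null set. By
compactness it suffices to prove $\widehat{\bt}_n\to\bt_0$ along any subsequence
on which $\varphi(\widehat{\bt}_n)$ converges, say to $\tau$. From now on $n$ runs
through that subsequence.

The limit $\tau$ is monotone on $Q$, so it extends to a monotone
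$f:[0,\infty)\to[0,\infty]$. As $\varphi(\bt)\to\tau$ we have $g(s,\bt)\to f(s)$
for $s\in Q$. The same holds at every other $s$ where $f$ is continuous, since
$g(s,\bt)$ lies between $g(u,\bt)$ and $g(v,\bt)$ for rationals $0\leq u<s<v$. The
remaining points are countably many and are not atoms, so they carry no
probability. Hence $L_\tau=\rho(y-f(x))$ a.s., and (\ref{fisher}) gives
$f(x)=g_0(x)$ a.s. There is thus a set $T\subset[0,\infty)$ with
$\Prob(x\in T)=1$ such that
\begin{equation}
g(s,\widehat{\bt}_n)\to g_0(s)\quad\text{for all }s\in T. \label{curves}
\end{equation}

\textbf{Step II: the parameters.} Let $J=(0,\infty)$ in model (\ref{mm}), where
all curves vanish at $0$, and $J=[0,\infty)$ in the other two. Let $\Theta^\circ$
consist of those $\bt\in\Theta$ with all $\beta_j>0$ and, in model
(\ref{logistic}), with $\alpha_1\neq1$. This set is open in $R^p$. It contains
$\bt_0$, because $\alpha_1=1$ makes (\ref{logistic}) independent of $\alpha_2$,
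which (\ref{ident}) excludes at $\bt_0$. For distinct $s_1,\dots,s_p\in J$ put
$\Phi(\bt)=(g(s_j,\bt))_{j\leq p}$. We claim that
\begin{equation}
\bt\in\Theta^\circ,\quad\bt^*\in\Theta,\quad\Phi(\bt)=\Phi(\bt^*)
\ \Longrightarrow\ \bt=\bt^*. \label{interp}
\end{equation}

In (\ref{mm}), the affine function $\beta(s+\alpha^*)-\beta^*(s+\alpha)$ has two
zeros, so $\beta^*=\beta>0$ and $\alpha^*=\alpha$. For the other models, recall
that a nontrivial linear combination of $k$ distinct real exponentials $e^{cs}$
has at most $k-1$ real zeros (divide by one of them, and use Rolle's theorem and
induction).

In (\ref{decay}), $g(\cdot,\bt)-g(\cdot,\bt^*)$ involves at most $2p_1+1=p$
exponentials and has $p$ zeros, so its collected coefficients vanish. Since
$\beta_j>0$, each $\alpha_j$ is an entry of $\ba^*$. The ordering gives
$\ba=\ba^*$, and then $\bb=\bb^*$.

In (\ref{logistic}), $\beta^*>0$ because $g(s_1,\bt)>0$. The function
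$1/g(\cdot,\bt)-1/g(\cdot,\bt^*)$ involves at most three exponentials and has
three zeros. Since $\alpha_1\neq1$, the quantities $\alpha_2$, $\alpha_1/\beta$
and $(1-\alpha_1)/\beta$ are the same for $\bt$ and $\bt^*$, and they determine the
parameter. This proves (\ref{interp}).

By the invariance of domain (Brouwer, 1912), a continuous injective map from an
open subset of $R^p$ to $R^p$ has open image. So $\Phi(N)$ is open for every open
ball $N\subset\Theta^\circ$ centered at $\bt_0$.

It follows that $T\cap J$ has at least $p$ points. Otherwise we could include all
of them among $s_1,\dots,s_{p-1}$ and choose $\bt\in N$ with $\Phi(\bt)$ differing
from $\Phi(\bt_0)$ in the last coordinate only. Then $\bt\neq\bt_0$ and
$g(\cdot,\bt)=g_0$ on $T$, contrary to (\ref{ident}).

Now choose $s_1,\dots,s_p$ in $T\cap J$. By (\ref{curves}),
$\Phi(\widehat{\bt}_n)\in\Phi(N)$ for large $n$, and then $\widehat{\bt}_n\in N$
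by (\ref{interp}). As $N$ may be arbitrarily small, $\widehat{\bt}_n\to\bt_0$.
$\blacksquare$

\bigskip

\textbf{References}

\medskip

Artstein, Z., Wets, R.J.-B., 1995. Consistency of minimizers and the SLLN for
stochastic programs. J. Convex Anal., 2, 1--17.

Bianco, A., Yohai, V.J., 1996. Robust estimation in the logistic regression
model, in Robust Statistics, Data Analysis and Computer Intensive Methods (H.
Rieder, ed.), Lecture Notes in Statistics 109, Springer, New York, 17--34.

Brouwer, L.E.J., 1912. Beweis der Invarianz des $n$-dimensionalen Gebiets. Math.
Ann., 71, 305--313.

Fasano, M.V., Maronna, R., 2012. Consistency of M estimates for separable
nonlinear regression models. arXiv:1207.0473.

Hess, C., 1996. Epi-convergence of sequences of normal integrands and strong
consistency of the maximum likelihood estimator. Ann. Statist., 24, 1298--1315.

Huber, P.J., 1967. The behavior of maximum likelihood estimates under
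nonstandard conditions. Proc. Fifth Berkeley Symp. Math. Statist. Probab., 1,
221--233.

Jennrich, R.I., 1969. Asymptotic properties of non-linear least squares
estimators. Ann. Math. Statist., 40, 633--643.

Kiefer, J., Wolfowitz, J., 1956. Consistency of the maximum likelihood estimator
in the presence of infinitely many incidental parameters. Ann. Math. Statist.,
27, 887--906.

Reverbel, M., Segers, J., 2026. Unrestricted conditional maximum likelihood
estimation for a Fr\'echet regression model. arXiv:2609.14607.

Richardson, G.D., Bhattacharyya, B.B., 1986. Consistent estimators in nonlinear
regression for a noncompact parameter space. Ann. Statist., 14, 1591--1596.

Rockafellar, R.T., Wets, R.J.-B., 1998. Variational Analysis. Springer, Berlin.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press,
Cambridge.

Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. Ann.
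Math. Statist., 20, 595--601.

\end{document}
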